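\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cV}{\mathcal V}

\title{A Dimension-Free Central Limit Theorem\\ for the Stable Transport Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Stable Transport Estimator (STE) of Xu, Wang and Nguyen estimates a treatment effect by evaluating an outcome regression at transported control covariates. Its central limit theorem needs a transport map that converges at rate $n^{-1/2}$, a smooth regression, and a regression error of order $o_p(n^{-1/2})$. We prove a central limit theorem for the STE with an explicit nonparametric optimal transport map. The map need not converge at all, and the covariate dimension may be any function of the sample size. The map adds no bias. It adds to the variance a term proportional to the mean squared disagreement between two independent fits, which we estimate consistently. The regression need only be consistent, and its error enters through a single integral. For a fixed data law, we obtain the conclusion of the original theorem in every dimension, with no covariate model and no smoothness. In a Gaussian design whose dimension grows at least like $\log n$, the disagreement term does not vanish, and intervals that omit it undercover.
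\end{abstract}

\section{Introduction}

To estimate the average treatment effect on the treated (ATT) from observational data, one must average the control regression $h_0$ over the treated covariate law $P^1$, although control outcomes are observed only under the control law $P^0$. Weighting makes this change of measure with a density ratio, which is large when overlap is poor. Xu, Wang and Nguyen \cite{XWN}, henceforth XWN, use a transport map $T$ with $T_\sharp P^0=P^1$ instead. Their Stable Transport Estimator (STE) subtracts the control average of $\hat h_0\circ\hat T$ from the mean treated outcome.

\textbf{The existing limit theorem.}
The main theorem of XWN (Theorem 4.3) shows that the cross-fitted STE is asymptotically normal under second moments and four further conditions. The fitted map must be asymptotically linear in $L_2(P^0)$ at rate $n^{-1/2}$ (A1), around an exact transport map (A2). The regression must satisfy $\|\hat h_0-h_0\|_{L_2(P^1)}=o_p(n^{-1/2})$ (A3). Both $h_0$ and $\hat h_0$ must have bounded Lipschitz gradients, and the fitted gradient must be consistent (A4).

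\textbf{Why the conditions bind.}
XWN verify (A1) and (A2) together only for correctly specified parametric maps, and they leave nonparametric maps as an open problem. Unsmoothed empirical maps converge at rate $n^{-1/d}$ when $d\ge5$ \cite{plugin}, so (A1) fails for them. Once $d$ is comparable to $\log n$, such maps need not converge at all. Even the general expansion of XWN (Theorem 4.1) is then unavailable, because it requires $\hat h_0\circ\hat T$ to have a deterministic limit.

\textbf{A limit theorem without a limit map.}
We send each new control to the treated unit it would receive if it joined the training sample in an optimal assignment. With this map the STE is asymptotically normal whether or not the map converges. The variance contributed by the assignment is proportional to
\[
\E\|h_0\circ\hat T-h_0\circ\hat T'\|^2_{L_2(P^0)},
\]
where $\hat T$ and $\hat T'$ are fitted on independent samples.

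\textbf{Contributions.}
\emph{(i) Arbitrary dimension:} Theorem~\ref{thm:main} gives asymptotic normality and a consistent variance estimator without (A1), (A2) or (A4), and with no restriction on the growth of $d$.
\emph{(ii) Fixed laws:} Theorem~\ref{thm:fixed} gives the conclusion of XWN under their own cross-fitting scheme, with a nonparametric map, for every absolutely continuous $P^0$ with finite second moment and every $h_0\in L_2(P^1)$.
\emph{(iii) The regression:} with separate training folds, (A3) is replaced by consistency and a condition on the scalar $P^1(\hat h_0-h_0)$.
\emph{(iv) Necessity of the new term:} Proposition~\ref{prop:gauss} bounds the disagreement below by $2n^{-2/d}$ in a Gaussian design.

\subsection{Related Work}

\textbf{Limit theorems for transport maps.}
Kono \cite{Kono} proves root-$n$ limits for functionals of the empirical map in dimensions two and three, for smooth densities and a known source law. Gonz\'alez-Sanz, Mordant and Sheng \cite{GMS} treat potentials for $d\le3$. Other results concern smoothed maps on the torus \cite{MBNW} and targets with fixed finite support \cite{SGK}. All of these fix the dimension and expand around the population map.

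\textbf{Assignment maps.}
The map we use is not new. Ndiaye \cite{Ndiaye} introduced it for conformal prediction, showed that a new point is equally likely to receive each target, and gave a cubic-time algorithm. Yunzong Xu \cite{Xu}, in a study of expected matching costs, proved that its cell masses are exactly Dirichlet and that it solves the semidiscrete problem with those masses. We use both of Xu's facts. They describe one fitted map and do not determine the joint law of several cross-fitted folds, which is the main task here.

\textbf{Nonstandard cross-fitting.}
Jiang et al.\ \cite{JMSS} found variance inflation for cross-fitted augmented weighting in high-dimensional parametric models. Fava \cite{Fava} proves normality of two-fold cross-fitting under a bound on the effect of replacing one training point. We need no such bound. Training different nuisances on different folds follows Newey and Robins \cite{NR}.

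\textbf{This paper.}
To our knowledge, Theorem~\ref{thm:main} is the first central limit theorem for an estimator built on a nonparametric transport map in a regime where the map is inconsistent. Its proof adapts three known devices. The first is the convexity argument for self-averaging in spin glasses \cite{Panchenko}. The second is the change of measure and analytic continuation used to prove the convolution theorem \cite{BKRW}. The third is the Cauchy--Schwarz test for quasirandom graphs \cite{CGW}.

\subsection{Organization}
Section~\ref{sec:setup} defines the map and the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. All proofs are in Appendix~\ref{app}.

\section{From Parametric Plug-ins to Assignment Maps}\label{sec:setup}

\subsection{Setup}
We observe $n$ independent copies of $(X,A,Y)\in\R^d\times\{0,1\}\times\R$. The law $P^a$ of $X$ given $A=a$ has a finite second moment. Fix a Borel version of $h_0(x)=\E[Y\mid X=x,A=0]$, write $Pu=\int u\,dP$, and put
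\[
\theta=P^1h_0,\qquad \sigma^2=\Var_{P^1}(h_0),\qquad \tau=\E[Y\mid A=1]-\theta .
\]
Under SUTVA, unconfoundedness and overlap, $\tau$ is the ATT. These assumptions play no other role below. The dimension $d$ and the law of $(X,Y)$ given $A$ may depend on $n$.

The sample is divided into a fixed number $K$ of folds, indexed modulo $K$, without using $X$ or $Y$. We condition on the treatment labels and the folds. Fold $k$ has $m_k$ controls and $n_k$ treated units, and we assume
\[
Kn_k/n\to r\in(0,1),\qquad Km_k/n\to1-r .
\]
Random labels and equal random folds satisfy this in probability, so the limit theorems also hold unconditionally.

\subsection{The Assignment Map}
Consider a training set with $m$ controls and treated covariates $X'_1,\dots,X'_{n'}$. Put $M=m+1$. We form a list of targets $Z_1,\dots,Z_M$ in one of two ways.
\begin{itemize}
\item The \emph{plain list} is $Z_l=X'_{\lceil n'l/M\rceil}$, with the treated units in sampling order. Each unit appears $\lfloor M/n'\rfloor$ or $\lceil M/n'\rceil$ times.
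\item For the \emph{sorted list}, fix an injective Borel function $\iota:\R^d\to[0,1]$ and number the treated units by increasing $\iota(X'_j)$. Set $Z_l=X'_{\lceil n'(l-U_l)/M\rceil}$, with independent $U_l\sim\mathrm{Unif}(0,1)$. This is ordered stratified resampling \cite{GCW}.
\end{itemize}
Write $\nu=M^{-1}\sum_l\delta_{Z_l}$. For both lists $\E\nu=P^1$.

To allow for discrete covariates we include an optional regularization level $\epsilon\ge0$. Attach to each control an independent sequence $\xi=(\xi_1,\xi_2,\dots)$ of independent standard Gumbel variables. Write $W=(X,\xi)$, and let $\mu$ be its law. For $w=(x,\xi)$ and training controls $W_1,\dots,W_m$, define
\[
R_l(w)=x^\top Z_l+\epsilon\xi_l,\qquad v_l=\max_\pi\sum_{i=1}^mR_{\pi(i)}(W_i),
\]
where $\pi$ ranges over bijections from $\{1,\dots,m\}$ to $\{1,\dots,M\}\setminus\{l\}$. The \emph{assignment map} is
\begin{equation}\label{eq:map}
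\hat T(w)=Z_{J(w)},\qquad J(w)=\operatorname*{argmax}_{l}\{R_l(w)+v_l\},
\end{equation}
with ties going to the smallest index. We always assume that $\epsilon>0$ or that $P^0$ has a density.

If $\epsilon=0$, then $\xi$ plays no role, $\mu$ can be read as $P^0$, and $\hat T$ is the gradient of a convex function. It is thus an unregularized Brenier map with no tuning parameter. If $\epsilon>0$, the target of $x$ is drawn with probabilities proportional to $\exp\{(x^\top Z_l+v_l)/\epsilon\}$, as in an entropic plan. We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $L_2(\mu)$, and $|\cdot|$ for the Euclidean norm.

\subsection{Cross-Fitting}
Let $\bar Y_k$ be the mean treated outcome in fold $k$, and let $\mu_k$ be the empirical law of $W$ over its controls. The STE is
\[
\hat\tau=\frac1K\sum_{k=1}^K\bigl\{\bar Y_k-\mu_k(\hat h_k\circ\hat T_k)\bigr\},
\]
where the regression $\hat h_k$ and the assignment map $\hat T_k$ are fitted outside fold $k$. We consider two schemes.
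\begin{itemize}
\item In the \emph{standard scheme} of XWN, $K\ge2$. The map is fitted on all other folds, and the regression on the controls of those folds.
\item In the \emph{rotating scheme}, $K\ge4$. The map $\hat T_k$ is fitted on fold $k+1$, and $\hat h_k$ on data outside folds $k$, $k+1$ and $k+2$.
\end{itemize}

\section{Theoretical Properties of the Estimator}\label{sec:theory}

\subsection{Exact Moments under Sample Splitting}
We begin with a consequence of the Dirichlet law in \cite{Xu}.

\begin{prop}[One split]\label{prop:exact}
Let $u\in L_2(P^1)$, and let $\mu'$ be the empirical law of $m'$ new controls. For either list, given the list, $\mu'(u\circ\hat T)$ has mean $\nu u$ and variance
\[
\Var_\nu(u)\,\frac{m+m'+1}{m'(m+2)} .
\]
Unconditionally its mean is $P^1u$, and
\begin{equation}\label{eq:mse}
\E\{\mu'(u\circ\hat T)-P^1u\}^2\le\Var_{P^1}(u)\Bigl(\frac1{n'}+\frac2m+\frac1{m'}\Bigr).
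\end{equation}
The same statements hold for $\mu'=\mu$ with $m'=\infty$.
\end{prop}

So the map has no bias and costs $O(n^{-1/2})$ in every dimension. The limit law is harder to find, because each control both trains one map and evaluates another.

\subsection{Conditions and the Main Theorem}
Let $X^0\sim P^0$ and $X^1\sim P^1$ be independent, and put $\bar X^a=X^a-\E X^a$. Write $\|\cdot\|_q$ for the $L_q$ norm of a random variable. The constants $C$ and $q$ below do not depend on $n$.

\begin{enumerate}
\item[(C1)] \emph{Moments.} Given $A=1$, the variables $(Y-\E[Y\mid A=1])^2$ and $(h_0(X)-\theta)^2$ are uniformly integrable over $n$, and $\Var(Y-h_0(X)\mid A=1)$ is bounded away from zero.
\item[(C2)] \emph{Consistent regression.} $\|\hat h_k-h_0\|_{L_2(P^1)}\to_p0$ for each $k$.
\item[(C3)] \emph{Design.} One of the following holds.
\begin{enumerate}
\item[(a)] $\epsilon=0$, the data law does not depend on $n$, and $P^0$ has a density.
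\item[(b)] $\epsilon=0$, $P^0$ has a positive continuously differentiable density $p^0$, and $P^1$ has a density bounded by $C^d$. For some $q>6$ and all unit vectors $z$,
\[
\|z^\top\bar X^0\|_q\le C,\qquad \|z^\top\nabla\log p^0(X^0)\|_q\le C,\qquad \bigl\||\bar X^1|\bigr\|_q\le C\sqrt d .
\]
Whenever $2/d+3/q\ge1/2$, the function $h_0$ is $C$-Lipschitz.
\item[(c)] $\epsilon=\epsilon_n>0$, and $\|(\bar X^0)^\top\bar X^1\|_q=o(\epsilon_nn^{1/2-2/q})$ for some $q>4$.
\end{enumerate}
\end{enumerate}

None of the conditions involves the density ratio, and neither (b) nor (c) limits the growth of $d$. Case (b) includes Gaussian arms with arbitrary means and covariance eigenvalues in a fixed compact subset of $(0,\infty)$. If $q>30$, its Lipschitz requirement applies only when $d\le4$. Case (c) needs no densities. For a fixed law with all moments, it allows $\epsilon_n=n^{-b}$ for every $b<1/2$.

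Put $\kappa=(1-r)/r$ and $\gamma=(\kappa-\lfloor\kappa\rfloor)(\lceil\kappa\rceil-\kappa)/\kappa^2$, and define
\begin{gather*}
\beta_n=\frac1K\sum_kP^1(\hat h_k-h_0),\qquad
D_n=\frac1K\sum_k\E\|h_0\circ\hat T_k-h_0\circ\hat T_{k+1}\|^2,\\
V_0=\frac{\Var(Y-h_0(X)\mid A=1)}r,\qquad
V_n=V_0+\frac{\gamma\sigma^2}r+\frac{D_n}{1-r}.
\end{gather*}
Let $\widehat\Var_k$ denote the empirical variance over the treated units of fold $k$. The variance estimator is
\[
\hat V=\frac1K\sum_k\biggl\{\frac{\widehat\Var_k(Y-\hat h_k)+\gamma\,\widehat\Var_k(\hat h_k)}r
+\frac{\mu_k\bigl[(\hat h_k\circ\hat T_k-\hat h_k\circ\hat T_{k+1})^2\bigr]}{1-r}\biggr\}.
\]
Since $\gamma$ is continuous in $r$, the observed treated fraction can replace $r$.

\begin{theorem}[CLT in arbitrary dimension]\label{thm:main}
Use the rotating scheme with plain lists, and assume (C1)--(C3). Then
\[
\frac{\sqrt n\,(\hat\tau-\tau+\beta_n)}{\sqrt{V_n}}\Rightarrow N(0,1),
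\qquad \frac{\hat V}{V_n}\to_p1 .
\]
In particular, $\hat\tau$ is root-$n$ consistent if and only if $\beta_n=O_p(n^{-1/2})$. If $\beta_n=o_p(n^{-1/2})$, which (A3) implies, then $\sqrt n(\hat\tau-\tau)/\sqrt{\hat V}\Rightarrow N(0,1)$.
\end{theorem}

The term $V_0$ is the variance one would obtain by imputing $h_0$ directly at the treated units. The term in $\gamma$ comes from unequal multiplicities in the list. It vanishes when $\kappa$ is an integer, and $\gamma\le1/8$ when $\kappa\ge1$. The last term is the cost of the instability of the map, and $0\le D_n\le4\sigma^2$.

\subsection{Fixed Laws and the Regression Term}
For a fixed law $D_n\to0$, and sorting the list removes the term in $\gamma$. The standard scheme can then be used as well.

\begin{theorem}[Asymptotic linearity without smoothness]\label{thm:fixed}
Assume (C1) and (C3)(a), and use sorted lists. Suppose that either the standard scheme is used and (A3) holds, or the rotating scheme is used and (C2) holds. Then, with $N_a$ the size of arm $a$,
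\[
\hat\tau-\tau=\frac1{N_1}\sum_{i:A_i=1}\{Y_i-h_0(X_i)-\tau\}-\beta_n+o_p(n^{-1/2}).
\]
Under (A3), therefore, $\sqrt n(\hat\tau-\tau)\Rightarrow N(0,V_0)$.
\end{theorem}

This is the conclusion of Theorem 4.3 of XWN, with the influence function they compute for exact-map functionals. Both theorems extend to regressions that contribute at first order.

\begin{corollary}[Linear regression term]\label{cor:reg}
In the setting of Theorem~\ref{thm:main}, suppose that for deterministic functions $\alpha=\alpha_n$,
\[
\beta_n=\frac1{N_0}\sum_{i:A_i=0}\psi_i+o_p(n^{-1/2}),\qquad \psi_i=\alpha(X_i)\{Y_i-h_0(X_i)\},
\]
with $\psi_i^2$ uniformly integrable over $n$ given $A_i=0$. Then
\[
\sqrt n(\hat\tau-\tau)\Big/\sqrt{V_n+\E[\psi_i^2\mid A_i=0]/(1-r)}\Rightarrow N(0,1).
\]
In the setting of Theorem~\ref{thm:fixed}, the same holds with $V_0$ in place of $V_n$.
\end{corollary}

Only one integral of the regression error has to be linear. In the second statement, the choice $\alpha=dP^1/dP^0$ gives the efficiency bound of Hahn \cite{Hahn}. See \cite{NR,HMZ} for conditions under which series and kernel ridge regressions have such an expansion.

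\subsection{Discussion: The Cost of Dimension}

\begin{prop}[The disagreement persists]\label{prop:gauss}
Let $P^0=N(0,I_d)$, let $P^1=N(x_*,I_d)$ for any $x_*\in\R^d$, and let $h_0(x)=x_1$. Use the rotating scheme with plain lists and $\epsilon=0$. Then $D_n\ge2n^{-2/d}$. If $d/\log n\to\infty$, then $D_n\to2$.
\end{prop}

This design satisfies (C3)(b) for every sequence $d_n$. With $d=20$ and $n=10^4$, the bound already gives $D_n>0.79$. Suppose that $h_0$ is known, $r=1/2$, $\Var(Y-h_0(X)\mid A=1)=1$ and $d/\log n\to\infty$. Then $V_0=2$ while $V_n\to6$. A nominal $95\%$ interval based on $V_0$ has limiting coverage of about $74\%$, whereas the interval based on $\hat V$ is asymptotically exact.

\section{Discussion}\label{sec:disc}
Inference with the STE does not require an accurate transport map. With the assignment map, an inaccurate fit costs a bounded and estimable amount of variance and no bias. The results also show that this transport step does not improve on direct regression imputation, which has the same $\beta_n$ and variance $V_0$. The two agree at first order in Theorem~\ref{thm:fixed}, and transport is strictly worse in Proposition~\ref{prop:gauss} when $d$ is at least of order $\log n$.

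Three limitations remain. First, the theorems concern the map \eqref{eq:map}; they make no claim about nearest-neighbour or Sinkhorn barycentric maps. Second, growing dimension is covered only under the rotating scheme, because the proof uses the fact that two folds interact through at most one term. Third, poor overlap can still make $h_0$ hard to learn under $P^1$, and that difficulty remains in (C2) and $\beta_n$.

\appendix
\section{Proof Details}\label{app}

For a function $h$ and a fitted map, write $H_l=h(Z_l)$, $f=h\circ\hat T$ and $g(w)=\E f(w)$. The last expectation is over all training data. Constants $c$ depend only on $r,K,q,C$ and a bound $B$ on $|h|$. They never depend on $n$ or $d$.

\subsection{Auxiliary Lemmas}

\begin{lemma}[{\cite[Section 2.1]{Xu}}]\label{lem:dir}
Let $\mu$ be any probability measure. Let $R_1,\dots,R_M\in L_1(\mu)$ be such that $R_l-R_j$ has an atomless law whenever $l\ne j$. Construct $J$ as in \eqref{eq:map} from $M-1$ independent draws from $\mu$. Then $(\mu\{J=l\})_{l\le M}$ has the $\mathrm{Dirichlet}(1,\dots,1)$ law.
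\end{lemma}

Let $\omega_l=\mathcal E_l/\sum_j\mathcal E_j$, where the $\mathcal E_l$ are standard exponentials, independent of each other and of the data. Given the treated data and the list,
\begin{equation}\label{eq:dir}
Q:=\hat T_\sharp\mu\ \overset d=\ \sum_l\omega_l\delta_{Z_l}.
\end{equation}
For $\epsilon>0$ this is Lemma~\ref{lem:dir}. For $\epsilon=0$ the list may contain repeats, so we let $\epsilon\downarrow0$. The $v_l$ are continuous in $\epsilon$, and for Lebesgue-almost every $x$ all maximizers of $x^\top Z_l+v_l$ have the same $Z_l$. Hence $\hat T(w)$ equals its value at $\epsilon=0$ for small $\epsilon$, and $Q$ converges. The same argument proves \eqref{eq:dir} when $\mu$ is replaced, in both training and pushforward, by a law with bounded density with respect to $\mu$. Taking expectations gives
\begin{equation}\label{eq:iso}
\E\|u\circ\hat T\|^2=P^1u^2\qquad\text{for all }u\in L_2(P^1).
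\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Given the list, \eqref{eq:dir} shows that $Qu$ has mean $\nu u$ and variance $\Var_\nu(u)/(m+2)$. Hence $\Var_Q(u)$ has mean $\Var_\nu(u)(m+1)/(m+2)$. The law of total variance gives the conditional formula, which is at most $\Var_\nu(u)(1/m+1/m')$.

Next, $\E\Var_\nu(u)\le\Var_{P^1}(u)$ and
\begin{equation}\label{eq:list}
\Var(\nu u)\le\Var_{P^1}(u)(1/n'+1/M).
\end{equation}
For the plain list, \eqref{eq:list} holds because each unit has weight at most $1/n'+1/M$. For the sorted list, it holds because, given the treated data, the $Z_l$ are independent and the mean of $\nu$ is the empirical treated law. Adding the terms proves \eqref{eq:mse}.
\end{proof}

\begin{lemma}[Fixed laws]\label{lem:fixed}
Assume (C3)(a), and let $T$ be the Brenier map from $P^0$ to $P^1$. Let $m,n'\asymp n$, and fix $h\in L_2(P^1)$ with $P^1h=0$. Put $\phi=h\circ T$. For either list, $\E\|f-\phi\|^2\to0$ and
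\[
\mu f=\nu h-\frac1m\sum_{i=1}^m\phi(W_i)+o_p(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Add a new control $W_M$, and let $\pi$ maximize $\sum_{i\le M}R_{\pi(i)}(W_i)$ over permutations. Two permutations that give different points to unit $i$ tie with probability zero, as one sees by conditioning on everything except $W_i$. So the points $Z_{\pi(i)}$ are almost surely unique, and $Z_{\pi(M)}=\hat T(W_M)$. Given the list, the pairs $(W_i,Z_{\pi(i)})$ are exchangeable.

The empirical law of $(X_i,Z_{\pi(i)})_{i\le M}$ has cyclically monotone support. By the law of large numbers and \eqref{eq:list}, its marginals converge weakly in probability to $P^0$ and $P^1$. Cyclical monotonicity is preserved by weak limits. Since $P^0$ has a density, $(\mathrm{Id},T)_\sharp P^0$ is the only coupling of $P^0$ and $P^1$ with cyclically monotone support \cite{McCann}. The empirical law therefore converges weakly in probability to this coupling. For bounded continuous $h$, exchangeability gives
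\[
\E\|h\circ\hat T-h\circ T\|^2=\E\frac1M\sum_{i\le M}\{h(Z_{\pi(i)})-h(T(X_i))\}^2\to0 .
\]
Density and \eqref{eq:iso} extend this to all $h\in L_2(P^1)$.

Now condition on the list and put $\bar f=f-\nu h$. The values $h(Z_{\pi(i)})-\nu h$ sum to zero, so exchangeability gives $\E[\bar f(W_M)\sum_{i\le M}\phi(W_i)]=0$. Equivalently,
\[
\E\Bigl[(\mu\bar f)\sum_{i\le m}\phi(W_i)\Bigr]=-\E\ip{\bar f}\phi .
\]
By \eqref{eq:dir}, $(m+2)\E(\mu\bar f)^2=\Var_\nu(h)=\E\|\bar f\|^2$. Since $\mu\phi=0$, expanding the square yields
\[
(m+2)\,\E\Bigl\{\mu\bar f+\frac1{m+2}\sum_{i\le m}\phi(W_i)\Bigr\}^2\le\E\|\bar f-\phi\|^2 .
\]
After averaging over the list, the right side tends to zero.
\end{proof}

\subsection{Self-Averaging of the Fitted Map}
In this subsection and the next, (C3) holds and each map is fitted on one fold with the plain list. The function $h$ satisfies $|h|\le B$ and $P^1h=0$. It is fixed in case (a), and it is $C$-Lipschitz whenever case (b) requires this of $h_0$. We write $\sigma_h^2=P^1h^2$.

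The next lemma takes the place of consistency. Although $f-g$ need not be small in norm, it is nearly orthogonal to any given bounded function.

\begin{lemma}[Self-averaging]\label{lem:self}
$\sup_{|\phi|\le1}\E|\ip\phi{f-g}|\to0$, where the supremum is over deterministic measurable $\phi$.
\end{lemma}

\begin{proof}
In case (a), $\E\|f-g\|^2\le\E\|f-h\circ T\|^2\to0$. Consider cases (b) and (c). Translating either arm changes $R_l(w)+v_l$ by an amount that does not depend on $l$. We may therefore assume that both arms are centred. Then $\|R_l(W)\|_q\le\lambda$ for a new control $W$, where $\lambda=C^2\sqrt d$ in case (b), and $\lambda=\|(\bar X^0)^\top\bar X^1\|_q+\epsilon\|\xi_1\|_q$ in case (c).

\emph{Step 1: comparison with a perturbed transport value.}
Fix $\phi$. For a given list $Z$, a probability vector $a$ and $t\ge0$, let
\[
\cV_t(a,Z)=\sup\E\{R_I(W)+t\phi(W)H_I\},
\]
where the supremum is over couplings of $W\sim\mu$ with a label $I\sim a$. Take $a_l=\mu\{J=l\}$, and write $\ell_l=R_l+v_l$. For every coupling the objective equals $\E\{\ell_I+t\phi H_I\}-\sum_la_lv_l$. So $I=J(W)$ is optimal at $t=0$. For $t>0$, the same coupling gives a lower bound, and the pointwise maximum over labels gives an upper bound. Thus
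\begin{equation}\label{eq:sand}
0\le\cV_t-\cV_0-t\ip\phi f\le\mu\rho_t,\qquad
\rho_t:=\max_l\{\ell_l-\ell_J+t|H_l-H_J|\}.
\end{equation}
Note that $0\le\rho_t\le2Bt$.

\emph{Step 2: the value concentrates.}
The variable $\cV_t(a,Z)$ has the law of $\cV_t(\omega,Z)$. For $\epsilon>0$ this follows from Lemma~\ref{lem:dir}. For $\epsilon=0$ it follows from \eqref{eq:dir}, because $\cV_t$ then depends only on $\sum_la_l\delta_{Z_l}$.

Let $\mathcal I_j$ be the set of list positions held by treated unit $j$, so that $|\mathcal I_j|\le c$. The blocks $(X'_j,(\mathcal E_l)_{l\in\mathcal I_j})$ are independent. Resample block $j$ to obtain $(\omega^*,Z^*)$ and scores $R_l^*$, and put $\eta=\max\{\omega(\mathcal I_j),\omega^*(\mathcal I_j)\}$. Outside $\mathcal I_j$ the two weight vectors are proportional, so
\[
\sum_{l\notin\mathcal I_j}\min(\omega_l,\omega^*_l)=1-\eta .
\]
Any coupling $(W,I)$ with $I\sim\omega$ can therefore be extended by a label $I^*\sim\omega^*$ such that $I=I^*\notin\mathcal I_j$ with probability $1-\eta$. The same is true with the roles reversed. The two objectives agree on this event, and H\"older's inequality on its complement gives
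\[
|\cV_t(\omega,Z)-\cV_t(\omega^*,Z^*)|\le2\eta^{1-1/q}(\Gamma+tB),\qquad
\Gamma^q=\sum_l\mu(|R_l|^q+|R_l^*|^q).
\]
Here $\eta$ and $\Gamma$ are independent, $\E\eta^2\le cn^{-2}$, and $\E\Gamma^q\le2M\lambda^q$. The Efron--Stein inequality yields $\Var(\cV_t)\le cn^{-1+4/q}(\lambda+t)^2$. Together with \eqref{eq:sand}, this gives, uniformly in $\phi$,
\begin{equation}\label{eq:trade}
\E|\ip\phi{f-g}|\le\frac{2\,\E\mu\rho_t}t+cn^{-1/2+2/q}\Bigl(\frac\lambda t+1\Bigr).
\end{equation}

\emph{Step 3: case (c).}
The function $\rho_t$ is the larger of the two nonnegative functions $\max_l(\ell_l\pm tH_l)-(\ell_J\pm tH_J)$. It is at most their sum,
\[
\max_l(\ell_l+tH_l)+\max_l(\ell_l-tH_l)-2\max_l\ell_l .
\]
For constants $b_l$, we have $\E\max_l(b_l+\epsilon\xi_l)=\epsilon\log\sum_le^{b_l/\epsilon}+\epsilon\E\xi_1$. The second derivative of this function in the direction $H$ is at most $B^2/\epsilon$. Integrating over $\xi$ therefore gives $\mu\rho_t\le t^2B^2/\epsilon$. With $t^2=\epsilon\lambda n^{-1/2+2/q}$, the right side of \eqref{eq:trade} is at most $c(\lambda n^{-1/2+2/q}/\epsilon)^{1/2}+o(1)$, which tends to zero.

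\emph{Step 4: near-ties in case (b).}
Let $\Phi=\max_l\ell_l$, and let $\Phi_b(x)=\E_\zeta\Phi(x+b\zeta)$ with $\zeta\sim N(0,I_d)$. For $J=J(x)$ and every $l$,
\begin{align*}
\Phi_b(x)-\Phi(x)&=\E_\zeta\{\Phi(x+b\zeta)-\ell_J(x+b\zeta)\}\\
&\ge\E_\zeta\{\ell_l(x)-\ell_J(x)+b\zeta^\top(Z_l-Z_J)\}_+\\
&\ge\tfrac17\{\ell_l(x)-\ell_J(x)+b|Z_l-Z_J|\}_+ .
\end{align*}
The last step holds because a standard normal variable exceeds $1$ with probability more than $1/7$.

Given $\Lambda>0$, call a target $Z_j$ \emph{bad} if $|H_l-H_j|>\Lambda|Z_l-Z_j|$ for some $l$. Taking $b=t\Lambda$ gives
\[
\rho_t\le7(\Phi_{t\Lambda}-\Phi)+2Bt\,\mathbf 1\{\hat T\text{ is bad}\}.
\]
For $b>0$, the function $\Phi_b$ has bounded first and second derivatives, and $\partial_b\Phi_b=b\operatorname{div}\nabla\Phi_b$. Its gradient lies in the convex hull of the list. Since $\nabla p^0$ is integrable, integration by parts gives
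\[
P^0(\Phi_{t\Lambda}-\Phi)=-\int_0^{t\Lambda}b\int\nabla\Phi_b^\top\nabla p^0\,dx\,db
\le\frac{t^2\Lambda^2}2\,P^0\Bigl(\max_l|Z_l^\top\nabla\log p^0|\Bigr).
\]
The last integral has expectation at most $M^{1/q}C^2\sqrt d$. The set of bad targets is determined by the list, and $Q$ has conditional mean $\nu$. Hence
\begin{equation}\label{eq:ties}
\E\mu\rho_t/t\le ct\Lambda^2n^{1/q}\sqrt d+2B\,\E\nu(\text{bad}).
\end{equation}

\emph{Step 5: choice of constants in case (b).}
Take $t=\sqrt d\,n^{-1/2+2/q}\log n$. The second term of \eqref{eq:trade} then tends to zero. Let $d_0$ be the smallest integer with $2/d_0+3/q<1/2$.

If $d<d_0$, take $\Lambda=C$. No target is bad, and \eqref{eq:ties} is at most $cn^{-1/2+3/q}\log n\to0$.

If $d\ge d_0$, fix $\vartheta$ with $1/d_0<\vartheta<1/4-3/(2q)$, and take
\[
\delta=\frac{\sqrt d\,n^{-\vartheta}}{C\sqrt{2\pi e}},\qquad\Lambda=\frac{2B}\delta .
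\]
A target can be bad only if a different treated unit lies within distance $\delta$ of it. A ball of radius $\delta$ has volume at most $(\delta\sqrt{2\pi e/d})^d$, so its $P^1$-mass is at most $n^{-\vartheta d}$. Thus \eqref{eq:ties} is at most
\[
cn^{-1/2+3/q+2\vartheta}\log n+2Bn^{1-\vartheta d_0}.
\]
This bound does not depend on $d$ and tends to zero.
\end{proof}

\subsection{Joint Normality within and between Folds}

\begin{lemma}[Within a fold]\label{lem:within}
Let $\phi=\phi_n$ be deterministic, with $|\phi|\le B$ and $\mu\phi=0$. On the fold used to fit $f$, put
\[
S=\sqrt m(\mu f-\nu h),\qquad L=\frac1{\sqrt m}\sum_{i\le m}\phi(W_i).
\]
For every $s\in\R$ and all functions $\Psi=\Psi_n$ of the treated data of that fold with $|\Psi|\le1$,
\[
\E[\Psi e^{is(S+L)}]=\E[\Psi]\exp\Bigl\{-\frac{s^2}2\bigl(\sigma_h^2-2\ip\phi g+\|\phi\|^2\bigr)\Bigr\}+o(1).
\]
\end{lemma}

\begin{proof}
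By passing to subsequences, we may assume that $\E\Psi$, $\sigma_h^2$, $\ip\phi g$ and $\|\phi\|$ converge. Given the treated data, \eqref{eq:dir} shows that $S$ has the law of
\[
\sqrt m\,\sum_l(\mathcal E_l-1)(H_l-\nu h)\Big/\sum_l\mathcal E_l .
\]
The $H_l$ are bounded, and $\Var_\nu(h)=\sigma_h^2+o_p(1)$. Lyapunov's theorem gives $\E[\Psi e^{isS}]=\E[\Psi]e^{-s^2\sigma_h^2/2}+o(1)$.

Fix $t\in\R$. For large $n$, $\mu^t=(1+t\phi/\sqrt m)\mu$ is a probability measure, and
\[
\sqrt m(\mu^tf-\nu h)=S+t\ip\phi f .
\]
Apply \eqref{eq:dir} to $\mu^t$. When the training controls are drawn from $\mu^t$, this variable has the same conditional law as $S$ has under $\mu$. With $\mathcal L=\prod_{i\le m}(1+t\phi(W_i)/\sqrt m)$, we obtain the exact identity
\[
\E\bigl[\Psi\,\mathcal L\,e^{is(S+t\ip\phi f)}\bigr]=\E[\Psi e^{isS}].
\]
Now $\log\mathcal L=tL-t^2\|\phi\|^2/2+o_p(1)$, and $\ip\phi f=\ip\phi g+o_p(1)$ by Lemma~\ref{lem:self}. Also $0\le\mathcal L\le e^{tL}$, and $e^{tL}$ is bounded in $L_2$ by Hoeffding's lemma. Uniform integrability therefore gives
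\[
\E[\Psi e^{isS+tL}]=\E[\Psi]\exp\Bigl\{-\frac{s^2\sigma_h^2}2+\frac{t^2\|\phi\|^2}2-ist\ip\phi g\Bigr\}+o(1).
\]
As a function of complex $t$, the left side is entire and bounded by $e^{B^2|t|^2/2}$. Vitali's theorem extends the convergence from real to complex $t$. Take $t=is$.
\end{proof}

\begin{lemma}[Between folds]\label{lem:between}
Let $F$ and $F'$ be the data of two different folds, with $f$ fitted on $F'$. Let $\mu'$ be the empirical law of the $m'$ controls of $F$. Put
\[
G=\sqrt{m'}(\mu'-\mu)(f-g),\qquad\Delta=\sigma_h^2-\|g\|^2 .
\]
For each $s\in\R$, uniformly over measurable $\Psi,\Psi'$ of modulus at most one,
\[
\E\bigl[\Psi(F)\Psi'(F')(e^{isG}-e^{-s^2\Delta/2})\bigr]\to0 .
\]
\end{lemma}

\begin{proof}
Write $\chi(F,F')=e^{isG}-e^{-s^2\Delta/2}$, and let $F''$ be an independent copy of $F'$. By the Cauchy--Schwarz inequality in $F$,
\begin{equation}\label{eq:box}
|\E[\Psi\Psi'\chi]|^2\le\E\bigl|\E[\Psi'\chi\mid F]\bigr|^2
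\le\E\Bigl|\E\bigl[\chi(F,F')\overline{\chi(F,F'')}\bigm|F',F''\bigr]\Bigr|.
\end{equation}
Let $u'$ and $u''$ be the versions of $f-g$ fitted on $F'$ and $F''$. Applying \eqref{eq:mse} to $h$ and $h^2$ gives $\mu f=o_p(1)$ and $\|f\|^2=\sigma_h^2+o_p(1)$. Lemma~\ref{lem:self} gives $\ip g{u'}=o_p(1)$. Applied conditionally on $F''$, it also gives $\ip{u''}{u'}=o_p(1)$. Since $\mu g=0$, it follows that
\[
\Var_\mu(u')=\Delta+o_p(1),\quad\Var_\mu(u'')=\Delta+o_p(1),\quad\Var_\mu(u'-u'')=2\Delta+o_p(1).
\]
Uniformly over deterministic $|u|\le4B$, a Taylor expansion gives
\[
\E\exp\{is\sqrt{m'}(\mu'-\mu)u\}=\exp\{-s^2\Var_\mu(u)/2\}+o(1).
\]
Expand the product in the inner expectation on the right of \eqref{eq:box}. Each of its four terms equals $e^{-s^2\Delta}+o_p(1)$, and two of them carry a minus sign. Bounded convergence completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

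\emph{Step 1: removing the fitted regression.}
Let $\hat\tau^\circ$ be the estimator with every $\hat h_k$ replaced by $h_0$. The function $\hat h_k$ is independent of folds $k$ and $k+1$. Applying \eqref{eq:mse} conditionally to $u=\hat h_k-h_0$ and using (C2), we obtain
\begin{equation}\label{eq:oracle}
\hat\tau+\beta_n=\hat\tau^\circ+o_p(n^{-1/2}).
\end{equation}
By (C1) and \eqref{eq:iso}, $V_n$ is bounded above and away from zero. It therefore suffices to show, for every $s\in\R$, that
\begin{equation}\label{eq:cf}
\E e^{is\sqrt n(\hat\tau^\circ-\tau)}-e^{-s^2V_n/2}\to0 .
\end{equation}

\emph{Step 2: truncation.}
Adding constants to $h_0$ or to the treated outcomes leaves $\hat\tau^\circ-\tau$ unchanged. So assume $\theta=\E[Y\mid A=1]=0$. Clip $h_0$ to $[-B/2,B/2]$ and subtract the $P^1$-mean of the result. This gives a function $h$ to which Lemmas~\ref{lem:self}--\ref{lem:between} apply. By (C1), $\sup_n\|h-h_0\|_{L_2(P^1)}\to0$ as $B\to\infty$. Replacing $h_0$ by $h$ changes $\sqrt n(\hat\tau^\circ-\tau)$ by $O(\|h-h_0\|_{L_2(P^1)})$ in $L_2$, by \eqref{eq:mse}. It changes $V_n$ by the same order, by \eqref{eq:iso}. The implied constants do not depend on $B$. It is thus enough to prove \eqref{eq:cf} with $h$ in place of $h_0$.

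\emph{Step 3: decomposition.}
Let $f_k=h\circ\hat T_k$ and $g_k=\E f_k$, and let $\nu_k$ be the list measure of $\hat T_k$. Since $\mu g_k=0$,
\[
\mu_kf_k=\nu_kh+(\mu f_k-\nu_kh)+\mu_kg_k+(\mu_k-\mu)(f_k-g_k).
\]
Define
\begin{align*}
\Xi_k&=\sqrt{n_k}(\bar Y_k-\nu_{k-1}h),&S_k&=\sqrt{m_k}(\mu f_{k-1}-\nu_{k-1}h),\\
L_k&=\sqrt{m_k}\,\mu_kg_k,&G_k&=\sqrt{m_k}(\mu_k-\mu)(f_k-g_k).
\end{align*}
All four are bounded in $L_2$. The first three depend only on fold $k$, while $G_k$ depends on folds $k$ and $k+1$. Summing over the folds gives
\begin{equation}\label{eq:decomp}
\sqrt n(\hat\tau^\circ-\tau)=\sum_k\biggl\{\frac{\Xi_k}{\sqrt{Kr}}-\frac{S_k+L_k+G_k}{\sqrt{K(1-r)}}\biggr\}+o_p(1).
\end{equation}

\emph{Step 4: factorization.}
Put $s'=s/\sqrt{K(1-r)}$, and consider the characteristic function of the sum in \eqref{eq:decomp}. The only summand that involves both fold $k$ and fold $k+1$ is $G_k$. Given the other folds, the remaining factors are therefore a function of fold $k$ times a function of fold $k+1$. By the uniformity in Lemma~\ref{lem:between}, we may replace $e^{-is'G_k}$ by $\exp\{-s'^2(\sigma_h^2-\|g_k\|^2)/2\}$ at cost $o(1)$. Do this for $k=1,\dots,K$ in turn.

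The expectation that remains factors over the folds. On fold $k$, apply Lemma~\ref{lem:within} with $f=f_{k-1}$, $\phi=g_k$ and $\Psi=\exp(is\Xi_k/\sqrt{Kr})$. The total variance attached to $S_k+L_k$ and $G_k$ is
\[
\bigl(\sigma_h^2-2\ip{g_k}{g_{k-1}}+\|g_k\|^2\bigr)+\bigl(\sigma_h^2-\|g_k\|^2\bigr)=\E\|f_k-f_{k-1}\|^2 .
\]
Here we used \eqref{eq:iso} and the independence of $f_k$ and $f_{k-1}$. These terms contribute $D_n/(1-r)$.

Finally, $\Xi_k=n_k^{-1/2}\sum_j\{Y_j-c_jh(X_j)\}$, where the sum is over the treated units of fold $k$ and $c_j$ is $n_k/(m_k+1)$ times the multiplicity of unit $j$. The $c_j$ are deterministic and bounded, and their average is one. The multiplicities take at most two values, which are consecutive integers, so the average of $(c_j-1)^2$ tends to $\gamma$. Therefore
\[
\Var(\Xi_k)=\Var(Y-h(X)\mid A=1)+\gamma\sigma_h^2+o(1).
\]
Condition (C1) gives Lindeberg's condition for $\Xi_k$. This proves \eqref{eq:cf}.

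\emph{Step 5: the variance estimator.}
The function $\hat h_k$ is independent of folds $k$, $k+1$ and $k+2$. By \eqref{eq:iso} and Markov's inequality, replacing it by $h_0$ changes the square root of each empirical term in $\hat V$ by $O_p(\|\hat h_k-h_0\|_{L_2(P^1)})$. The treated variances are then consistent, by (C1) and the weak law of large numbers. In the remaining term, the same bound lets us replace $h_0$ by the function $h$ of Step 2. Fold $k$ is independent of $f_k$ and $f_{k+1}$, so
\[
\mu_k[(f_k-f_{k+1})^2]=\|f_k-f_{k+1}\|^2+o_p(1)=2\sigma_h^2-2\ip{f_k}{f_{k+1}}+o_p(1).
\]
Two applications of Lemma~\ref{lem:self}, the first conditional on $f_{k+1}$, give $\ip{f_k}{f_{k+1}}=\ip{g_k}{g_{k+1}}+o_p(1)$. The display thus equals $\E\|f_k-f_{k+1}\|^2+o_p(1)$. Hence $\hat V-V_n\to_p0$. \qed

\subsection{Remaining Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
\emph{Step 1: the regression.}
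For the rotating scheme, \eqref{eq:oracle} holds as before. For the standard scheme, put $u=\hat h_k-h_0$. Given the training data, the mean of $\mu_k|u\circ\hat T_k|$ is
\[
Q|u|\le\Bigl(\sum_z\frac{Q\{z\}^2}{\nu\{z\}}\Bigr)^{1/2}(\nu u^2)^{1/2},
\]
where $z$ runs over the distinct targets. By \eqref{eq:dir}, the sum has conditional mean $\sum_z(M\nu\{z\}+1)/(M+1)\le2$ given the list. The function $u$ is independent of the list, so $\E[\nu u^2\mid u]=P^1u^2$. By (A3) and Markov's inequality, $\hat\tau-\hat\tau^\circ=o_p(n^{-1/2})$. Also $\beta_n=o_p(n^{-1/2})$, so \eqref{eq:oracle} holds again.

\emph{Step 2: the sorted list.}
For fixed $u\in L_2(P^1)$, put $e(u)=\nu u-\sum_ju(X'_j)/n'$. Then
\[
\E e(u)^2=M^{-2}\sum_l\E\Var\{u(Z_l)\mid X'_1,\dots,X'_{n'}\}\le P^1u^2/M .
\]
Given the treated data, the values $\iota(Z_l)$ lie in subintervals of $[0,1]$ with disjoint interiors. So if $u$ is a Lipschitz function of $\iota$, then $\E e(u)^2=O(M^{-2})$. Such functions are dense in $L_2(P^1)$, because an injective Borel map generates the Borel $\sigma$-field. Since $e$ is linear, $e(h_0)=o_p(n^{-1/2})$.

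\emph{Step 3: cancellation.}
Assume $\theta=0$, and put $\phi=h_0\circ T$ and $f_k=h_0\circ\hat T_k$. Lemma~\ref{lem:fixed} and Chebyshev's inequality give $(\mu_k-\mu)(f_k-\phi)=o_p(n^{-1/2})$. Combining this with Step 2 and the expansion in that lemma,
\[
\mu_kf_k=\frac1{n'}\sum_jh_0(X'_j)-\frac1m\sum_i\phi(W_i)+\mu_k\phi+o_p(n^{-1/2}),
\]
where the sums run over the training set of $\hat T_k$. In either scheme every fold trains the same number of maps. The folds have asymptotically equal sizes, and each fold average is $O_p(n^{-1/2})$. On averaging over $k$, the two terms in $\phi$ therefore cancel and the first term becomes the treated mean of $h_0$, both up to $o_p(n^{-1/2})$. Likewise $K^{-1}\sum_k\bar Y_k$ is the treated mean of $Y$ up to $o_p(n^{-1/2})$. The expansion follows from \eqref{eq:oracle}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
Condition on everything except the control outcomes. This fixes $\hat\tau^\circ$, and the $\psi_i$ are independent and centred. By uniform integrability, the average of their conditional variances is $\E[\psi_i^2\mid A_i=0]+o_p(1)$, and the conditional Lindeberg sum tends to zero in mean. The conditional characteristic function of $\sqrt n\sum_i\psi_i/N_0$ is therefore
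\[
\exp\Bigl\{-\frac{s^2\,\E[\psi_i^2\mid A_i=0]}{2(1-r)}\Bigr\}+o_p(1).
\]
Combine this with \eqref{eq:oracle} and the asymptotic normality of $\hat\tau^\circ$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
By translation we may take $x_*=0$. Let $X\sim P^0$ be a new control, and put $\bar T_k(x)=\E\hat T_k(x)$. By rotation invariance, $\hat T_k(X)-\bar T_k(X)$ has covariance $\Delta_kI_d$, where $\Delta_k=\E\|f_k-g_k\|^2=1-\|g_k\|^2$.

The point $\hat T_k(X)$ is one of at most $n$ standard Gaussian vectors that are independent of $X$. Its conditional density given $X$ is therefore at most $n$ times the standard Gaussian density. Its marginal law is $N(0,I_d)$, by \eqref{eq:dir}. So its conditional differential entropy given $X$ is at least $\frac d2\log(2\pi e)-\log n$. Gaussian laws maximize entropy at a given covariance, so the same quantity is at most $\frac d2\log(2\pi e\Delta_k)$. Hence $\Delta_k\ge n^{-2/d}$. By independence,
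\[
\E\|f_k-f_{k+1}\|^2=\Delta_k+\Delta_{k+1}+\|g_k-g_{k+1}\|^2\ge2n^{-2/d}.
\]
If $d/\log n\to\infty$, then $\Delta_k\to1$ and $\|g_k\|\to0$, so $D_n\to2$.
\end{proof}

\end{document}
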